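# The Cost of a Covariate-Dependent Tail Index in Reproducing Kernel Hilbert Spaces with Application to Extremile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Extremile regression in a reproducing kernel Hilbert space (RKHS) has been proposed for heavy-tailed losses whose tail index $\gamma(\mathbf x)$ depends on covariates. We ask whether an RKHS can carry such an index, for covariates in a cube and uniformly Pareto-type tails. If the space consists of entire functions, as for Gaussian and polynomial kernels, a nonconstant index forces the norm of every relative approximation to the $\tau$-th extremile to exceed all powers of $1/(1-\tau)$. For a $C^2$ index and the Gaussian kernel with bandwidth $h$, the smallest norm is $\exp[\{m(\gamma)/2+o(1)\}\,t\log(th^2)]$ when $th^2\to\infty$, where $t=-\log(1-\tau)$. The constant $m(\gamma)$ is explicit for additive and single-index models. We then study the estimator at levels $1-\tau_n=n^{-a}$, $0<a<1$, with $\max\gamma<1/2$ and consistently estimated tail ranks. With a fixed Gaussian or polynomial kernel and a regularization parameter in $[n^{-C},1]$, the fit grows with exponent $\max\gamma$ outside a set of vanishing volume. With a suitably tuned Sobolev kernel and smooth extremiles, it is consistent in relative error.

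*Key words and phrases:* Extremiles, extreme value theory, Gaussian kernel, heavy tails, weighted polynomial approximation.

## 1. Introduction

Market conditions may change the shape of a loss distribution's tail as well as its scale. The distinction matters at high risk levels. A change of scale multiplies a risk measure by a constant, whereas a change in the tail index multiplies it by a power of the return period.

Extremiles (Daouia et al., 2019) are coherent risk measures that interpolate the expected maxima of independent losses. Daouia et al. (2022) estimated their conditional versions by local smoothing. Chen and Wang (2025) replaced local smoothing by weighted ridge regression in an RKHS, followed by extrapolation with a covariate-dependent index $\gamma(\mathbf x)$. They use Gaussian and polynomial kernels, and appeal to the universality of the former for flexibility. Their simulated models all have a constant index.

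A varying index can be handled by local methods (Daouia et al., 2013) or by modeling it directly (Wang and Tsai, 2009); see Engelke et al. (2026) for a review. Less is known about global models for the risk curve itself. Linear extremal quantile regression works with a common index (Chernozhukov, 2005; Wang et al., 2012), and Wang and Li (2013) observed that linearity of the high quantiles forces the index to be constant. Yoshida (2019) obtained relative error rates for penalized splines with one covariate, again under a common index. For very smooth kernels, norm balls are known to approximate nonsmooth functions poorly (Smale and Zhou, 2003; Belkin, 2018), but a curve such as $(1-\tau)^{-\gamma(\mathbf x)}$ can be as smooth as we like.

This paper asks *which kernels can represent a varying tail index, and at what cost in norm*. We work with covariates in a cube and uniformly Pareto-type tails, and obtain three answers.

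1. The restriction found for linear models persists, at polynomially growing norms, in every RKHS of entire functions, universal or not. For $C^2$ indices and stationary kernels with radially nonincreasing spectral density, no other kernel has this property (Theorem 1).
2. For the Gaussian kernel and a $C^2$ index, we find the logarithm of the required norm, including its leading constant. The critical bandwidth is of order $\{-\log(1-\tau)\}^{-1/2}$ (Theorem 2).
3. At levels $1-\tau_n=n^{-a}$, with $\max\gamma<1/2$, consistent tail ranks and polynomially small regularization, a fixed Gaussian or polynomial kernel spreads the heaviest tail over almost the whole cube. A suitably tuned Sobolev kernel is consistent in relative error for smooth extremiles (Theorems 3 and 4).

Section 2 fixes the notation. Section 3 introduces the constant that governs the cost, and Section 4 recalls the estimator. The theorems are stated in Section 5 and discussed in Section 6. Section 7 concludes, and the proofs follow in the Supplementary Material.

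## 2. Preliminaries

### 2.1 Conditional Extremiles

Let $\mathcal X=[-1,1]^p$ with $p$ fixed, and let $\mu$ be normalized Lebesgue measure on $\mathcal X$. The covariate $\mathbf x$ has a density bounded away from zero and infinity on $\mathcal X$. We write $\|\cdot\|_2$ for the $L^2$ norm under its law and $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$. The constants $c,C>0$ may change from line to line.

The loss $y\ge0$ has a continuous conditional distribution function $F_{\mathbf x}$ with quantiles $q_u(\mathbf x)$. For $\tau\in[1/2,1)$, put
$$r=\frac{\log(1/2)}{\log\tau},\qquad t=\log\frac1{1-\tau},\qquad J_\tau(u)=ru^{r-1},$$
so that $r\sim e^t\log2$ as $\tau\to1$. The conditional extremile is
$$\xi_\tau(\mathbf x)=\mathbb E[yJ_\tau\{F_{\mathbf x}(y)\}\mid\mathbf x]=\int_0^1q_u(\mathbf x)J_\tau(u)\,du .$$

### 2.2 Reproducing Kernels

Let $\mathcal H_K$ be the RKHS of a kernel $K$ on $\mathcal X$. We call $K$ *entire* if every $f\in\mathcal H_K$ extends to an entire function on $\mathbb C^p$. Polynomial kernels $(1+\mathbf x^\top\mathbf x')^d$ are entire. So is the Gaussian kernel $K_h(\mathbf x,\mathbf x')=\exp\{-|\mathbf x-\mathbf x'|^2/(2h^2)\}$, whose space consists of the functions
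$$f(\mathbf x)=e^{-|\mathbf x|^2/(2h^2)}\sum_\alpha f_\alpha\mathbf x^\alpha,\qquad\|f\|_{K_h}^2=\sum_\alpha\alpha!\,h^{2|\alpha|}f_\alpha^2<\infty\tag{2.1}$$
(Steinwart et al., 2006).

A stationary kernel with spectral density $S$ is $K(\mathbf x,\mathbf x')=\int e^{i\omega^\top(\mathbf x-\mathbf x')}S(\omega)d\omega$. Its space consists of the functions $f(\mathbf x)=\int e^{i\omega^\top\mathbf x}\tilde f(\omega)d\omega$ with $\int|\tilde f|^2/S<\infty$. The squared norm is the least value of this integral over all representations valid on $\mathcal X$.

The Sobolev kernel of integer order $s>p/2$ is the kernel of $H^s(\mathcal X)$ with $\langle f,g\rangle_K=\sum_{|\alpha|\le s}\int_{\mathcal X}\partial^\alpha f\,\partial^\alpha g\,d\mathbf x$.

Since $\xi_\tau$ diverges, accuracy must be measured in relative terms. Fix a tolerance $\eta\in(0,1)$ and define
$$N_K(\tau)=\inf\{\|f\|_K:\ f\in\mathcal H_K,\ \|f/\xi_\tau-1\|_\infty\le\eta\},$$
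with $\inf\emptyset=\infty$. If $\xi_\tau\in\mathcal H_K$, then $\|\xi_\tau\|_K\ge N_K(\tau)$. All results hold for every fixed $\eta$.

## 3. The Degree of a Tail Index

We call a function *$m$-elementary* if it is a finite sum
$$\sum_i\nu_i\log A_i,\qquad\nu_i\ge0,\qquad\sum_i\nu_i\deg A_i\le m,$$
where the $A_i$ are polynomials that are positive on $\mathcal X$ and $\deg$ is total degree. The *degree* of a continuous function $g$ is
$$m(g)=\inf\{m\ge0:\ g\text{ is a uniform limit of }m\text{-elementary functions}\}.$$

In common models the degree can be read off a Chebyshev expansion. If $g\in C^2[-1,1]$ and $g(\cos\theta)=\sum_{l\ge0}c_l\cos l\theta$, put
$$M(g)=\max_\theta\sum_{l\ge1}l\,c_l\cos l\theta .$$

**Proposition 1.** *Let $g\in C^2(\mathcal X)$.*

*(i) $m(g)<\infty$, and $m(g)=0$ if and only if $g$ is constant.*

*(ii) If $g(\mathbf x)=\sum_jg_j(x_j)$, then $m(g)=\sum_jM(g_j)$.*

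*(iii) If $g(\mathbf x)=g_1(\beta^\top\mathbf x)$ with $\|\beta\|_1=1$, then $m(g)=M(g_1)$.*

For example, the linear index $\gamma_0+\beta^\top\mathbf x$ has degree $\|\beta\|_1$, which is half its range.

## 4. Estimation of Conditional Extremiles

Let $(\mathbf x_i,y_i)$, $i\le n$, be independent copies of $(\mathbf x,y)$. Let $\widehat U_i\in[0,1]$ estimate the rank $U_i=F_{\mathbf x_i}(y_i)$, possibly from the same sample. At a level $\tau_n$, the estimator of Chen and Wang (2025) is
$$\widehat\xi_{\tau_n}=\operatorname*{argmin}_{f\in\mathcal H_K}\ \frac1n\sum_{i=1}^nJ_{\tau_n}(\widehat U_i)\{y_i-f(\mathbf x_i)\}^2+\lambda_n\|f\|_K^2 .\tag{4.1}$$
They obtain the ranks from kernel quantile regression, while we leave their source unspecified. In statements about (4.1), $r$ and $t$ refer to $\tau_n$, and $k=n(1-\tau_n)$.

For a more extreme level $\tau_n'$, we use Weissman's (1978) extrapolation with a two-level estimator of the index:
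$$\widehat\gamma=\log_2\frac{\widehat\xi_{(1+\tau_n)/2}}{\widehat\xi_{\tau_n}},\qquad\widehat\xi^{\,W}_{\tau_n'}=\Big(\frac{1-\tau_n}{1-\tau_n'}\Big)^{\widehat\gamma}\,\widehat\xi_{\tau_n}.\tag{4.2}$$

## 5. Main Results

Write $\bar\gamma=\max_{\mathcal X}\gamma$. Each result uses some of the following conditions.

**Assumption 1.** There are continuous functions $\gamma:\mathcal X\to(0,1)$ and $\sigma:\mathcal X\to(0,\infty)$ such that $(1-u)^{\gamma(\mathbf x)}q_u(\mathbf x)\to\sigma(\mathbf x)$ uniformly as $u\to1$.

**Assumption 2.** $1-\tau_n=n^{-a+o(1)}$ for some $a\in(0,1)$.

**Assumption 3.** $\bar\gamma<1/2$, and for some $\delta_n\to0$,
$$\Delta_n=\max_{i\le n}\frac{|\widehat U_i-U_i|}{1-U_i+1/r}=O_p(\delta_n).$$

**Assumption 4.** $\xi_{\tau_n}\in C^s(\mathcal X)$, and $|\partial^\alpha\xi_{\tau_n}|\le Ct^{|\alpha|}\xi_{\tau_n}$ for $|\alpha|\le s$.

Assumption 1 describes uniformly Pareto-type tails. Assumption 2 covers the choice $k=3\sqrt n$ of Chen and Wang (2025). Assumption 3 asks for finite variance and relative accuracy of the ranks in the tail. Assumption 4 reflects that each derivative of $e^{t\gamma}$ brings down a factor $t$. Section 6.1 verifies the conditions in an example with computable ranks.

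We have $\int_0^1(1-u)^{-\gamma}J_\tau(u)du=\Gamma(1-\gamma)\Gamma(r+1)/\Gamma(r+1-\gamma)$, and $J_\tau$ gives mass $u_0^r$ to $[0,u_0]$. Hence Assumption 1 implies, uniformly on $\mathcal X$,
$$\xi_\tau=\{1+o(1)\}\,b\,e^{t\gamma},\qquad b=\sigma\,\Gamma(1-\gamma)(\log2)^\gamma .\tag{5.1}$$
The size of $\xi_\tau$ is thus polynomial in the return period $e^t$. Our first theorem determines when the same can be true of the norm.

**Theorem 1.** *Suppose Assumption 1 holds and $\gamma$ is not constant.*

*(i) If $K$ is entire, then $t^{-1}\log N_K(\tau)\to\infty$ as $\tau\to1$.*

*(ii) Let $\gamma\in C^2(\mathcal X)$, and let $K$ be stationary with a spectral density $S$ that is a nonincreasing function of $|\omega|$. Then $t^{-1}\log N_K(\tau)\to\infty$ if and only if $K$ is entire. This happens if and only if $\int e^{R|\omega|}S(\omega)d\omega<\infty$ for all $R$. If $S(\omega)\ge ce^{-C|\omega|}$, as for Matérn kernels, then $\log N_K(\tau)=O(t)$.*

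**Remark 1.** Uniformity is not the source of the obstruction. Suppose only that each $F_{\mathbf x}$ is in the Fréchet domain of attraction with index $\gamma(\mathbf x)<1$, so that $t^{-1}\log\xi_\tau\to\gamma$ pointwise (Daouia et al., 2019, Proposition 3). If $K$ is entire and $\|\xi_\tau\|_K\le(1-\tau)^{-C}$ along some sequence $\tau\to1$, the proof shows that $\gamma=\sup\gamma$ almost everywhere.

For the Gaussian kernel we can identify the growth exactly.

**Theorem 2.** *Suppose Assumption 1 holds with $\gamma\in C^2(\mathcal X)$, and let $h=h(\tau)>0$.*

*(i) If $th^2\to\infty$, in particular if $h$ is fixed, then*
$$\lim_{\tau\to1}\frac{\log N_{K_h}(\tau)}{t\log(th^2)}=\frac{m(\gamma)}2 .$$

*(ii) If $e^{-Ct}\le h\le Ct^{-1/2}$, then $\log N_{K_h}(\tau)=O(t)$.*

For a linear index and a fixed bandwidth, the required norm is therefore
$$(1-\tau)^{-\{\|\beta\|_1/2+o(1)\}\log\log\{1/(1-\tau)\}} .$$
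The proofs of Theorems 1 and 2 use only the form (5.1), so both theorems also hold with quantiles in place of extremiles.

We now turn to the estimator. We say that it *fails polynomially* if there is an $\epsilon>0$ such that, with probability tending to one,
$$\mu\big\{\mathbf x:\ |\widehat\xi_{\tau_n}(\mathbf x)|/\xi_{\tau_n}(\mathbf x)\notin[n^{-\epsilon},n^\epsilon]\big\}\ge\epsilon .$$

**Theorem 3.** *Suppose Assumptions 1–2 hold. The parameter $\lambda_n$ may depend on the data.*

*(i) Let $K$ be a fixed entire kernel, let $\lambda_n\ge n^{-C}$, and put $\widehat g_n=t^{-1}\log^+\|\widehat\xi_{\tau_n}\|_\infty$. For arbitrary ranks and every $\epsilon>0$,*
$$\mu\big\{\mathbf x:\ \big|t^{-1}\log^+|\widehat\xi_{\tau_n}(\mathbf x)|-\widehat g_n\big|>\epsilon\big\}\to0\quad\text{in probability.}$$
*If $\gamma$ is not constant, the estimator fails polynomially.*

*(ii) Suppose in addition that Assumption 3 holds, $\lambda_n\le1$, and $K(\mathbf x_0,\cdot)>0$ on $\mathcal X$ for some $\mathbf x_0$. Then $\widehat g_n\to\bar\gamma$ in probability.*

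*(iii) Let $K=K_{h_n}$ with deterministic $h_n$ and $th_n^2\to\infty$. If $\log(1/\lambda_n)\le m\,t\log(th_n^2)$ for a constant $0<m<m(\gamma)$, the estimator fails polynomially for arbitrary ranks.*

Part (ii) applies to the Gaussian and polynomial kernels with $\mathbf x_0=0$. It says that, outside a set of vanishing volume,
$$|\widehat\xi_{\tau_n}(\mathbf x)|/\xi_{\tau_n}(\mathbf x)=n^{a\{\bar\gamma-\gamma(\mathbf x)\}+o_p(1)},$$
even when the true ranks are used. Extrapolating to $1-\tau_n'\ge n^{-C}$ with a uniformly consistent index estimate changes this ratio only by $n^{o_p(1)}$.

A change of kernel removes the problem.

**Theorem 4.** *Suppose Assumptions 1–4 hold and $K$ is the Sobolev kernel of order $s$. Let $\lambda_n$ be deterministic, with $\lambda_nt^{2s}\to0$ and $k\lambda_n^{p/s}\to\infty$. Then $v=\widehat\xi_{\tau_n}/\xi_{\tau_n}-1$ satisfies*
$$\|v\|_2^2+\lambda_n\|v\|_K^2=O_p\Big(\lambda_nt^{2s}+\frac1{k\lambda_n^{p/(2s)}}+\delta_n^2\Big).$$
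*In particular, $\lambda_n=(kt^{2s})^{-2s/(2s+p)}$ gives $\|v\|_2=O_p\{(t^p/k)^{s/(2s+p)}+\delta_n\}$.*

Apart from a logarithmic factor and the rank error, this is the usual Sobolev rate for $k$ observations. Neither the rate nor the tuning depends on the range of $\gamma$, although the noise level varies over $\mathcal X$ by a power of $n$.

**Corollary 1.** *Let $K$ be the Sobolev kernel of order $s$. Suppose Assumptions 1–4 hold at both $\tau_n$ and $(1+\tau_n)/2$ with $\delta_n=O(n^{-c})$, and the $o(1)$ in (5.1) is $O\{(1-\tau)^c\}$. Let $\lambda_n=n^{-\kappa}$ with $\kappa>0$ sufficiently small, and let $\tau_n\le\tau_n'\le1-n^{-C}$. Then, for some $c'>0$,*
$$\|\widehat\gamma-\gamma\|_\infty+\|\widehat\xi^{\,W}_{\tau_n'}/\xi_{\tau_n'}-1\|_\infty=O_p(n^{-c'}).$$

## 6. Comparisons and Discussion

### 6.1 A Correctly Specified Example

Let $F_{\mathbf x}(y)=\exp[-\{y/\sigma(\mathbf x)\}^{-1/\gamma(\mathbf x)}]$ with smooth $\sigma>0$ and smooth $\gamma\in(0,1/2)$. Then $\xi_\tau=\sigma\Gamma(1-\gamma)r^\gamma$, so Assumptions 1 and 4 and the remainder condition of Corollary 1 hold. By Lemma 6, ranking the responses within the cells of a grid gives Assumption 3 with $\delta_n=k^{-1/(p+2)}\log n$.

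Now take $\gamma=\gamma_0+\beta^\top\mathbf x$ and $\sigma=e^{-|\mathbf x|^2/2}/\Gamma(1-\gamma)$. By (2.1), every $\xi_\tau$ with $\tau\ge1/2$ belongs to the standard Gaussian RKHS, and
$$\|\xi_\tau\|_{K_1}=r^{\gamma_0}\exp\{|\beta|^2(\log r)^2/2\}.$$
The failure in Theorem 3 therefore occurs in a correctly specified model. For $p=1$, $\gamma(x)=0.25+0.15x$, $k=3\sqrt n$ and $n^{-C}\le\lambda_n\le1$, the Gaussian fit is too large in absolute value by a factor $n^{0.075(1-x)+o_p(1)}$, in measure. On the same data, the Sobolev fit of Corollary 1 is uniformly consistent in relative error.

### 6.2 Relation to Earlier Work

Theorem 1 extends the observation of Wang and Li (2013) from linear models to infinite-dimensional spaces, and shows where it stops holding. The error bounds of Chen and Wang (2025) contain the factor $\|\xi_{\tau_n}\|_K$. For their kernels, under Assumptions 1–2, this factor exceeds every power of $n$ unless $\gamma$ is constant. Theorem 4 has the exponent that Yoshida (2019) found for quantile splines when $p=1$, and it allows several covariates and a varying index.

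Several tools are borrowed. For $p=1$, Lemma 3 and the formula for $M$ belong to the theory of approximation with varying weights (Totik, 1994; Saff and Totik, 1997); we give a direct proof of the lemma in any dimension. Restricting polynomials to inscribed ellipses is a device of Sarantopoulos (1991). The proof of Theorem 4 combines an exponentially weighted energy estimate in the manner of Agmon (1982) with operator concentration as in Caponnetto and De Vito (2007). It reflects the locality of spline smoothers studied by Nychka (1995).

## 7. Conclusion

Universality does not ensure that a kernel can follow a varying tail index at polynomial cost. Under uniformly Pareto-type tails, entire kernels cannot, and for a $C^2$ index the Gaussian cost is governed by the single number $m(\gamma)$.

The results have two limits. We do not determine the behavior of (4.1) with the Gaussian kernel when $\lambda_n$ is below the threshold in Theorem 3(iii), or when $h_n=O(t^{-1/2})$; there we show only that the norm obstruction disappears. The results are also asymptotic. For a fixed Gaussian bandwidth, $t\log t$ exceeds $t$ only by a factor of order $\log\log n$, so the size of the effect in moderate samples needs separate study.

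## Supplementary Material

### S1. Lemmas on Approximation

We use four classical facts. In the first three, $P$ is a polynomial of degree at most $D$.

**(F1)** (Brudnyi and Ganzburg, 1973.) If a measurable set $E$ occupies a fraction $\vartheta>0$ of the volume of a convex body $V\subset\mathbb R^p$, then
$$\sup_V|P|\le T_D\Big(\frac{1+(1-\vartheta)^{1/p}}{1-(1-\vartheta)^{1/p}}\Big)\sup_E|P|\le\Big(\frac{4p}\vartheta\Big)^D\sup_E|P|,$$
where $T_D$ is the Chebyshev polynomial. Since $T_D(z)\le(z+\sqrt{z^2-1})^D$ for $z\ge1$, the first factor is $e^{o(D)}$ as $\vartheta\to1$.

**(F2)** The absolute values of the coefficients of $P$ sum to at most $C^D\|P\|_\infty$, with $C$ depending on $p$. This follows from the tensor Chebyshev expansion.

**(F3)** (Markov's inequality.) $\|\partial_jP\|_\infty\le D^2\|P\|_\infty$.

**(F4)** (Jackson's theorem.) Each $g\in C^2(\mathcal X)$ is uniformly within $C\|g\|_{C^2}D^{-2}$ of a polynomial of degree at most $D$.

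**Lemma 1.** *Let $K$ be entire and $B,\epsilon,\delta>0$. The following hold as $t\to\infty$, uniformly over $\|f\|_K\le e^{Bt}$.*

*(a) Eventually, $\|f-P\|_\infty\le e^{-\epsilon t}$ for some polynomial $P$ of degree at most $\delta t$.*

*(b) If $\|f\|_\infty\ge1$, then $\mu\{|f|\le e^{-\epsilon t}\|f\|_\infty\}\to0$.*

*Proof.* Fix $R\ge2$. Entire extensions from $\mathcal X$ are unique, and convergence in $\mathcal H_K$ implies pointwise convergence. The closed graph theorem therefore gives $|f(\mathbf z)|\le C_R\|f\|_K$ whenever $\max_j|z_j|\le R$.

Apply Cauchy's estimate to $\zeta\mapsto f(\zeta\mathbf x)$. It shows that the homogeneous part of $f$ of degree $j$ is at most $C_R\|f\|_KR^{-j}$ on $\mathcal X$. The Taylor polynomial $P$ of degree $\lfloor\delta t\rfloor$ thus has error at most $2C_Re^{Bt}R^{-\delta t}$. Choosing $\delta\log R>B+\epsilon$ proves (a).

Let $E$ be the set in (b). For large $t$, we have $\|P\|_\infty\ge\|f\|_\infty/2$, while $|P|\le2e^{-\epsilon t}\|f\|_\infty$ on $E$. By (F1),
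$$\mu(E)\le4p\,4^{1/(\delta t)}e^{-\epsilon/\delta}.$$
Let $t\to\infty$ and then $\delta\to0$. ∎

**Lemma 2.** *There is a constant $C_p$ such that, for each fixed $L>0$ and uniformly over $\|g\|_{C^2}\le L$, some polynomial $Q$ of degree at most $C_pLt+o(t)$ satisfies $\|Qe^{-tg}-1\|_\infty=o(1)$ as $t\to\infty$.*

*Proof.* By (F4), choose $\pi_j$ of degree at most $2^j$ with $\|g-\pi_j\|_\infty\le CL4^{-j}$. Put $g_0=\pi_0$ and $g_j=\pi_j-\pi_{j-1}$, so that $B_j=t\|g_j\|_\infty\le CLt4^{-j}$. With $j_0=\lceil\frac23\log_2t\rceil$ and $n_j=\lceil8B_j+\log t\rceil$, define
$$Q=\prod_{j=0}^{j_0}\ \sum_{l<n_j}\frac{(tg_j)^l}{l!}.$$
The $j$-th factor approximates $e^{tg_j}$ with relative error at most
$$e^{2B_j}B_j^{n_j}/n_j!\le e^{2B_j}(e/8)^{n_j}\le e^{2B_j-n_j}\le1/t .$$
There are $O(\log t)$ factors, and $t\|g-\pi_{j_0}\|_\infty=O(t^{-1/3})$. Hence $Qe^{-tg}\to1$ uniformly. The degree is at most $\sum_j2^jn_j\le C_pLt+O(t^{2/3}\log t)$. ∎

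**Lemma 3.** *Suppose Assumption 1 holds, $\gamma\in C^2(\mathcal X)$ and $m>m(\gamma)$. Let $\|\zeta_\tau\|_{C^2}=o(t)$. For $\tau$ near one, some polynomial $P$ of degree at most $mt$ satisfies $\|Pe^{-\zeta_\tau}/\xi_\tau-1\|_\infty\le\eta$.*

*Proof.* Fix $m'>m(\gamma)$ and $L>0$ with $m'+C_pL<m$. We first find an $m'$-elementary function that is close to $\gamma$ in $C^2$.

Let $\varphi$ be a smooth probability density supported in the interior of $\mathcal X$. For $0<\delta<1$, put
$$\mathcal M_\delta g(\mathbf x)=\int g\{(1-\delta)\mathbf x+\delta\mathbf z\}\varphi(\mathbf z)\,d\mathbf z .$$
Then $\mathcal M_\delta\gamma\to\gamma$ in $C^2$ as $\delta\to0$. For fixed $\delta$, a change of variables gives $\|\mathcal M_\delta g\|_{C^2}\le C_\delta\|g\|_\infty$. We may therefore choose first $\delta$, and then an $m'$-elementary $g_0$, such that $\|\mathcal M_\delta g_0-\gamma\|_{C^2}<L/2$.

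The map $\mathbf z\mapsto g_0\{(1-\delta)\,\cdot\,+\delta\mathbf z\}$ is continuous into $C^2$. Its values are $m'$-elementary, and so are their convex combinations. A Riemann sum thus yields an $m'$-elementary $g=\sum_i\nu_i\log A_i$ with $\|g-\gamma\|_{C^2}<L/2$.

Now factor
$$be^{t\gamma+\zeta_\tau}=\Big(\prod_iA_i^{\lfloor t\nu_i\rfloor}\Big)\cdot e^{t(\gamma-g+\zeta_\tau/t)}\cdot\Big(b\prod_iA_i^{t\nu_i-\lfloor t\nu_i\rfloor}\Big).$$
The first factor is a polynomial of degree at most $m't$. Lemma 2 approximates the second with relative error $o(1)$ and degree at most $C_pLt+o(t)$. The third stays in a fixed compact set of positive continuous functions, so polynomials of bounded degree approximate it with relative error at most $\eta/2$. Multiply the three polynomials and use (5.1). ∎

**Lemma 4.** *Let $\gamma$ be continuous and positive. Consider a sequence along which $t\to\infty$ and $th^2\to\infty$, and functions $f\in\mathcal H_{K_h}$ with $t^{-1}\log|f|\to\gamma$ in measure. Then*
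$$\liminf\frac{\log\|f\|_{K_h}}{t\log(th^2)}\ge\frac{m(\gamma)}2 .$$

*Proof.* Since $\|f\|_{K_h}\ge\|f\|_\infty\to\infty$, the lower limit is nonnegative. Suppose that $\log\|f\|_{K_h}\le\frac12m't\log(th^2)$ along a subsequence, and let $m>m'\geq0$. It suffices to show that $m(\gamma)\le m$.

In (2.1), put $P=\sum_{|\alpha|\le mt}f_\alpha\mathbf x^\alpha$. By the Cauchy–Schwarz inequality, eventually
$$\|e^{|\mathbf x|^2/(2h^2)}f-P\|_\infty^2\le\|f\|_{K_h}^2\sum_{j>mt}\frac{(p/h^2)^j}{j!}\le2(th^2)^{m't}\Big(\frac{ep}{mth^2}\Big)^{mt}\to0 .$$
Since $h^{-2}=o(t)$ and $\min\gamma>0$, it follows that $t^{-1}\log|P|\to\gamma$ in measure.

Fix $\delta\in(0,1)$. The cube $V_{\mathbf x}=(1-\delta)\mathbf x+\delta\mathcal X$ contains $\mathbf x$ and lies in $\mathcal X$. Let $\omega_\delta$ be the largest oscillation of $\gamma$ on such a cube. The average of $P^2$ over $V_{\mathbf x}$,
$$A(\mathbf x)=\int P\{(1-\delta)\mathbf x+\delta\mathbf z\}^2\mu(d\mathbf z),$$
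is a positive polynomial of degree at most $2mt$.

The set $E=\{|t^{-1}\log|P|-\gamma|\le\delta\}$ occupies a fraction $1-o(1)$ of $V_{\mathbf x}$, uniformly in $\mathbf x$. Integrating over $E\cap V_{\mathbf x}$ bounds $A$ from below, and (F1) bounds it from above:
$$\tfrac12e^{2t\{\gamma(\mathbf x)-\omega_\delta-\delta\}}\le A(\mathbf x)\le e^{2t\{\gamma(\mathbf x)+\omega_\delta+\delta+o(1)\}} .$$
Thus the $m$-elementary function $(2t)^{-1}\log A$ is uniformly within $\omega_\delta+\delta+o(1)$ of $\gamma$. Let $\delta\to0$. ∎

### S2. Proof of Proposition 1

Finiteness follows from Lemma 2, because $t^{-1}\log Q\to g$ uniformly.

*Lower bounds.* Let $\Lambda$ act on periodic functions by $\Lambda e^{il\theta}=|l|e^{il\theta}$. It maps $C^2$ functions to continuous functions of mean zero. Let $\theta\mapsto\mathbf x(\theta)\in\mathcal X$ be a curve whose coordinates are trigonometric polynomials of degree at most one.

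If $A$ is a polynomial that is positive on $\mathcal X$, the Fejér–Riesz theorem gives $A\{\mathbf x(\theta)\}=C\prod_j|1-z_je^{i\theta}|^2$, with $|z_j|<1$ and at most $\deg A$ factors. For $|z|<1$,
$$\Lambda\log|1-ze^{i\theta}|^2=1-\frac{1-|z|^2}{|1-ze^{i\theta}|^2}\le1 .$$
Hence $\Lambda\log A\{\mathbf x(\theta)\}\le\deg A$. Taking sums, and then uniform limits in the sense of distributions, gives
$$\Lambda[g\{\mathbf x(\cdot)\}]\le m(g).\tag{S.1}$$

If $m(g)=0$, the left side is nonpositive with mean zero, so it vanishes and $g$ is constant on the curve. Every segment in $\mathcal X$ is such a curve. Constants are $0$-elementary, so (i) is proved.

For (ii), take $x_j(\theta)=\cos(\theta+\theta_j)$, where $\theta_j$ attains the maximum in $M(g_j)$, and evaluate (S.1) at $\theta=0$. For (iii), take $\mathbf x(\theta)=\operatorname{sign}(\beta)\cos\theta$.

*Upper bounds.* Let $\psi(\theta)=g_1(\cos\theta)=\sum_lc_l\cos l\theta$. On $[0,\pi]$, the measure
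$$\nu(d\phi)=\{M(g_1)-\Lambda\psi(\phi)\}\,d\phi/(2\pi)$$
is nonnegative and has mass $M(g_1)/2$. It satisfies $\int\cos l\phi\,d\nu=-lc_l/4$ for $l\ge1$.

For $0<\vartheta<1$, define a quadratic polynomial, positive on $[-1,1]$, by
$$A_\phi(\cos\theta)=|1-\vartheta e^{i(\theta-\phi)}|^2\,|1-\vartheta e^{i(\theta+\phi)}|^2 .$$
Its logarithm is $-4\sum_{l\ge1}\vartheta^l\cos l\theta\cos l\phi/l$. Therefore
$$c_0+\int\log A_\phi(\cos\theta)\,\nu(d\phi)=\sum_{l\ge0}\vartheta^lc_l\cos l\theta,$$
which tends uniformly to $\psi$ as $\vartheta\to1$. Riemann sums for the left side are $M(g_1)$-elementary. Adding such functions over the coordinates proves (ii), and composing them with $\beta^\top\mathbf x$ proves (iii). ∎

### S3. Proofs of Theorems 1 and 2

*Proof of Theorem 1(i) and Remark 1.* Suppose $\|f_j\|_K\le e^{Bt_j}$, $t_j\to\infty$, and $t_j^{-1}\log|f_j|\to\gamma>0$ pointwise. Along a subsequence, $t_j^{-1}\log\|f_j\|_\infty$ has a finite limit $g\ge\sup\gamma$. By Lemma 1(b), $t_j^{-1}\log|f_j|\to g$ in measure. Hence $\gamma=g$ almost everywhere, which proves Remark 1.

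If $\liminf t^{-1}\log N_K(\tau)<\infty$, then (5.1) provides such a sequence. The continuous function $\gamma$ would then be constant. ∎

*Proof of Theorem 1(ii).* If $S$ has all exponential moments, the Cauchy–Schwarz inequality gives $\int e^{R|\omega|}|\tilde f|<\infty$ for every $R$. So $K$ is entire, and (i) applies.

Otherwise $\int e^{B|\omega|}S=\infty$ for some $B>0$. By monotonicity, there are $R_j\to\infty$ such that $S\ge e^{-2BR_j}$ on $\{|\omega|\le R_j\}$. It remains to show that $t^{-1}\log N_K(\tau)$ is bounded above along a sequence.

Let $\Phi(\mathbf x)=(\sin x_j/\sin1)_{j\le p}$, a smooth diffeomorphism of $\mathcal X$. Let $\chi(\mathbf x)=\prod_j(\sin x_j)/x_j$, which is positive on $\mathcal X$, square integrable on $\mathbb R^p$ and band-limited.

Apply Lemma 2 to $\gamma\circ\Phi^{-1}$ and the Weierstrass theorem to $(b/\chi)\circ\Phi^{-1}$. This gives a polynomial $P$ of degree $O(t)$ such that $f=\chi\cdot(P\circ\Phi)$ satisfies $\|f/\xi_\tau-1\|_\infty\le\eta$. By (F2), $|P\circ\Phi|\le e^{O(t)}$ on $\mathbb R^p$, so $\|f\|_{L^2(\mathbb R^p)}\le e^{O(t)}$. The Fourier transform of $f$ is supported in a ball $\{|\omega|\le C_0t\}$.

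At $t=R_j/C_0$, Plancherel's theorem gives
$$\|f\|_K\le Ce^{BR_j}\|f\|_{L^2(\mathbb R^p)}\le e^{O(t)} .$$
If $S\ge ce^{-C|\omega|}$, the same argument works for all large $t$. ∎

*Proof of Theorem 2.* The lower bound in (i) follows from Lemma 4 and (5.1).

For the upper bound, let $P$ have degree at most $D=O(t)$ and $\|P\|_\infty\le e^{O(t)}$. By (2.1), (F2) and $\alpha!\le D^{|\alpha|}$,
$$\|e^{-|\mathbf x|^2/(2h^2)}P\|_{K_h}^2\le e^{O(t)}\max\{1,(Dh^2)^D\}.\tag{S.2}$$
For $m>m(\gamma)$, take $P$ from Lemma 3 with $\zeta_\tau=|\mathbf x|^2/(2h^2)$ and $D=mt$. Then
$$\log N_{K_h}(\tau)\le\tfrac12mt\log(th^2)+O(t).$$
Letting $m\downarrow m(\gamma)$ proves (i).

For (ii), first take $h_0=Ct^{-1/2}$. Apply Lemma 2 to $\gamma+|\mathbf x|^2/(2C^2)$ and the Weierstrass theorem to $b$. Then (S.2) gives $N_{K_{h_0}}(\tau)\le e^{O(t)}$. For $h\le h_0$, comparison of the spectral densities gives $\|f\|_{K_h}^2\le(h_0/h)^p\|f\|_{K_{h_0}}^2$, and $(h_0/h)^p\le e^{O(t)}$. ∎

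### S4. Lemmas on the Weights

From now on we drop the subscripts $\tau_n$ and write $\lambda=\lambda_n$. Put
$$w_i=J(U_i),\qquad\widehat w_i=J(\widehat U_i),\qquad\bar w_i=re^{-r(1-U_i)/4},\qquad\varepsilon_i=y_i/\xi(\mathbf x_i)-1 .$$
The rank $U_i$ is uniform and independent of $\mathbf x_i$. Thus $\mathbb E(w_i\mid\mathbf x_i)=1$ and $\mathbb E(w_i\varepsilon_i\mid\mathbf x_i)=0$. Note also that $n/r\asymp k$.

**Lemma 5.** *Under Assumptions 1–3, for large $n$,*
$$\mathbb E\{\bar w_i^{\,j}(1+\varepsilon_i^2)\mid\mathbf x_i\}\le Cr^{j-1},\qquad j=1,2 .$$
*Moreover $w_i\le C\bar w_i$, and $|\widehat w_i-w_i|\le C\Delta_n\bar w_i$ on the event $\{\Delta_n\le1/2\}$.*

*Proof.* Almost surely $y_i=q_{U_i}(\mathbf x_i)\le C(1-U_i)^{-\gamma(\mathbf x_i)}$, and $\xi\asymp r^\gamma$ by (5.1). Since $\bar\gamma<1/2$, the expectation is at most
$$Cr^j\int_0^1e^{-ru/4}\{1+(ru)^{-2\gamma(\mathbf x_i)}\}\,du\le Cr^{j-1}.$$

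The bound on $w_i$ follows from $u\le e^{-(1-u)}$. If $\Delta_n\le1/2$, every $u$ between $U_i$ and $\widehat U_i$ satisfies $1-u\ge(1-U_i)/2-1/(2r)$. Hence $J'(u)\le Cr^2e^{-r(1-U_i)/2}$. Multiplying by $|\widehat U_i-U_i|\le\Delta_n(1-U_i+1/r)$ gives the last claim. ∎

**Lemma 6.** *In the Fréchet model of Section 6.1, under Assumption 2, partition $\mathcal X$ into cubes of side $\ell\asymp k^{-1/(p+2)}$. Let $\widehat U_i$ be the empirical distribution function of the responses in the cube of $\mathbf x_i$, evaluated at $y_i$. Then $\Delta_n=O_p(k^{-1/(p+2)}\log n)$.*

*Proof.* Write $\bar F=1-F$. Differentiation gives
$$|\nabla_{\mathbf x}\bar F_{\mathbf x}|\le C\bar F_{\mathbf x}\log(e/\bar F_{\mathbf x})\le Ct(\bar F_{\mathbf x}+1/r).$$
Let $\bar F_V$ be the survival function of $y$ given $\mathbf x\in V$. For $\mathbf x$ in a cube $V$, it follows that $|\bar F_V-\bar F_{\mathbf x}|\le Ct\ell(\bar F_{\mathbf x}+1/r)$.

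With probability tending to one, every cube contains $n_V\ge cn\ell^p$ observations. Condition on the cube memberships, apply Bernstein's inequality at the points where $\bar F_V\in\{j/n\}$, and use monotonicity and a union bound. With probability tending to one, every empirical survival function is then everywhere within
$$C\Big(\sqrt{\frac{\bar F_V\log n}{n_V}}+\frac{\log n}{n_V}\Big)\le C\sqrt{\frac{r\log n}{n_V}}\,\Big(\bar F_V+\frac1r\Big)$$
of $\bar F_V$. Hence $\Delta_n=O_p[t\ell+\{\log n/(k\ell^p)\}^{1/2}]$. ∎

### S5. Proofs of Theorems 3 and 4 and Corollary 1

The normal equation of (4.1) is
$$\frac1n\sum_i\widehat w_i\{\widehat\xi(\mathbf x_i)-y_i\}\phi(\mathbf x_i)+\lambda\langle\widehat\xi,\phi\rangle_K=0,\qquad\phi\in\mathcal H_K.\tag{S.3}$$

*Proof of Theorem 3(i).* Compare the objective at $\widehat\xi$ with its value at zero. Since $\widehat w_i\le r$ and $\mathbb Ey<\infty$,
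$$\lambda\|\widehat\xi\|_K^2\le\frac rn\Big(\sum_iy_i\Big)^2\le n^3\tag{S.4}$$
with probability tending to one. As $t\asymp\log n$, this gives $\|\widehat\xi\|_K\le e^{Bt}$ for a constant $B$. The first assertion is trivial when $\|\widehat\xi\|_\infty<1$, and otherwise it follows from Lemma 1(b).

If $\gamma$ has range $4d>0$, both $\{\gamma<\min\gamma+d\}$ and $\{\gamma>\bar\gamma-d\}$ have positive measure. On at least one of them, $|\gamma-\widehat g_n|\ge d$ throughout. Together with (5.1) and $\min\gamma>0$, this gives polynomial failure.

*Proof of (ii).* Partition $\mathcal X$ into cubes $V$ of side comparable to $t^{-3}$, and let
$$I_V=\{i:\ \mathbf x_i\in V,\ 1-U_i\le1/r\}.$$
By Chernoff's inequality and a union bound, with probability tending to one, $|I_V|\ge c(n/r)t^{-3p}$ for all $V$. If $\Delta_n\le1/2$ and $i\in I_V$, then $1-\widehat U_i\le2/r$, so $\widehat w_i\ge cr$. Therefore
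$$\frac1n\sum_{i\in I_V}\widehat w_i\ge ct^{-3p}\quad\text{for all }V.\tag{S.5}$$

For the upper bound, take $\phi=\widehat\xi$ in (S.3). The Cauchy–Schwarz inequality and Lemma 5 give
$$\frac1n\sum_i\widehat w_i\widehat\xi(\mathbf x_i)^2\le\frac1n\sum_i\widehat w_iy_i^2=O_p(r^{2\bar\gamma}).$$
By Lemma 1(a), $\widehat\xi$ is uniformly within one of a polynomial of degree at most $t$. By (F3), there is then a cube on which $|\widehat\xi|\ge\|\widehat\xi\|_\infty/2-2$. With (S.5), this yields $\|\widehat\xi\|_\infty=O_p(t^{3p/2}r^{\bar\gamma})$.

For the lower bound, take $\phi=K(\mathbf x_0,\cdot)$, which is continuous and positive. Since $\lambda\le1$ and $n^{-1}\sum_i\widehat w_i=O_p(1)$,
$$\frac1n\sum_i\widehat w_iy_i\phi(\mathbf x_i)=\frac1n\sum_i\widehat w_i\widehat\xi(\mathbf x_i)\phi(\mathbf x_i)+\lambda\widehat\xi(\mathbf x_0)\le O_p(1)\,\|\widehat\xi\|_\infty .$$
All terms on the left are nonnegative. Let $V$ contain a maximizer of $\gamma$. For $i\in I_V$ we have $y_i\ge q_{1-1/r}(\mathbf x_i)\ge r^{\bar\gamma-o(1)}$. By (S.5), the left side is at least $r^{\bar\gamma-o(1)}$. The two bounds show that $\widehat g_n\to\bar\gamma$ in probability.

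*Proof of (iii).* Fix $m<m'<m(\gamma)$. There is an $\epsilon>0$ such that, for all large $n$, every $f$ with $\log\|f\|_{K_{h_n}}\le\frac12m't\log(th_n^2)$ satisfies
$$\mu\big\{\big|t^{-1}\log|f|-\gamma\big|>\epsilon\big\}\ge\epsilon .$$
Indeed, otherwise we could choose a subsequence with $\epsilon\to0$ that contradicts Lemma 4. By (S.4), $\widehat\xi$ satisfies this norm bound with probability tending to one. Now use (5.1). ∎

*Proof of Theorem 4.* Equip $\mathcal H_K$ with the Hilbert norm $\|f\|_\lambda^2=\|f\|_2^2+\lambda\|f\|_K^2$, and put $d_\lambda=\lambda^{-p/(2s)}$. The Gagliardo–Nirenberg inequalities on the cube state that
$$\|f\|_{H^j}\le C\|f\|_K^{j/s}\|f\|_2^{1-j/s}\quad(j<s),\qquad\|f\|_\infty\le C\|f\|_K^{p/(2s)}\|f\|_2^{1-p/(2s)} .$$
The second gives
$$\|f\|_\infty^2\le Cd_\lambda\|f\|_\lambda^2.\tag{S.6}$$
So the representer $e_{\mathbf x}$ of evaluation in the new norm satisfies $\|e_{\mathbf x}\|_\lambda^2\le Cd_\lambda$.

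We test (S.3) against $\phi=v/\xi$, which puts every term on the relative scale:
$$\frac1n\sum_i\widehat w_iv(\mathbf x_i)^2+\lambda\langle\xi v,v/\xi\rangle_K=\frac1n\sum_i\widehat w_i\varepsilon_iv(\mathbf x_i)-\lambda\langle\xi,v/\xi\rangle_K.\tag{S.7}$$

*Step 1: the penalty terms.* Assumption 4 also gives $|\partial^\alpha(1/\xi)|\le Ct^{|\alpha|}/\xi$. Write $\partial^\alpha(\xi^{\pm1}v)=\xi^{\pm1}(\partial^\alpha v+R_\alpha^\pm)$. By Leibniz's rule, the first interpolation inequality and Young's inequality,
$$\Big(\sum_{|\alpha|\le s}\int_{\mathcal X}|R_\alpha^\pm|^2\Big)^{1/2}\le C\sum_{j<s}t^{s-j}\|v\|_{H^j}\le\tfrac18\|v\|_K+Ct^s\|v\|_2 .$$
The factors $\xi$ and $1/\xi$ cancel in the inner product. Hence
$$\langle\xi v,v/\xi\rangle_K\ge\tfrac12\|v\|_K^2-Ct^{2s}\|v\|_2^2,\qquad|\langle\xi,v/\xi\rangle_K|\le Ct^s(\|v\|_K+t^s\|v\|_2).$$
Since $\lambda t^{2s}\to0$, the last term of (S.7) is at most $C\lambda^{1/2}t^s\|v\|_\lambda$ in absolute value.

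*Step 2: the quadratic term.* Let $g_i$ stand for either $w_i$ or $\bar w_i$. By Lemma 5, the operator $n^{-1}\sum_ig_i\,e_{\mathbf x_i}\otimes e_{\mathbf x_i}$ has Hilbert–Schmidt variance at most $Crd_\lambda^2/n\asymp d_\lambda^2/k\to0$. Thus, uniformly in $f$,
$$\frac1n\sum_ig_if(\mathbf x_i)^2=(\mathbb Eg_1)\|f\|_2^2+o_p(1)\|f\|_\lambda^2.\tag{S.8}$$
We have $\mathbb Ew_1=1$, and $|\widehat w_i-w_i|\le C\Delta_n\bar w_i$ with probability tending to one. Together with Step 1, this shows that the left side of (S.7) is at least $\{1/2-o_p(1)\}\|v\|_\lambda^2$.

*Step 3: the linear term.* The vectors $w_i\varepsilon_ie_{\mathbf x_i}$ are independent and centered. By Lemma 5, their average has norm $O_p\{(d_\lambda/k)^{1/2}\}$. For the error due to the ranks, Lemma 5 and (S.8) give
$$\Big|\frac1n\sum_i(\widehat w_i-w_i)\varepsilon_iv(\mathbf x_i)\Big|\le C\Delta_n\Big(\frac1n\sum_i\bar w_i\varepsilon_i^2\Big)^{1/2}\Big(\frac1n\sum_i\bar w_iv(\mathbf x_i)^2\Big)^{1/2}=O_p(\delta_n)\|v\|_\lambda .$$

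Substituting the three steps into (S.7) yields
$$\|v\|_\lambda=O_p\{\lambda^{1/2}t^s+(d_\lambda/k)^{1/2}+\delta_n\}.$$
The stated choice of $\lambda$ meets the conditions of the theorem, because $2s>p$ and $k=n^{1-a+o(1)}$. ∎

*Proof of Corollary 1.* By Theorem 4 and (S.6), at both levels,
$$\|v\|_\infty=O_p\big(\lambda^{1/2-p/(4s)}t^s+\lambda^{-p/(2s)}k^{-1/2}+\lambda^{-p/(4s)}\delta_n\big).$$
For small $\kappa$ this is $O_p(n^{-c_1})$ with $c_1>0$. In particular, both fits are positive with probability tending to one, so (4.2) is well defined.

After decreasing $c_1$, the remainder in (5.1) is $O(n^{-c_1})$ at all levels $\tau\ge\tau_n$. Hence $\|\widehat\gamma-\gamma\|_\infty=O_p(n^{-c_1})$. Taking logarithms in (4.2) then gives $\|\log(\widehat\xi^{\,W}_{\tau_n'}/\xi_{\tau_n'})\|_\infty=O_p(n^{-c_1}\log n)$. ∎
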